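# Bayesian Entropy and Generalization Cross-overs of Large Multilayer Threshold Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine to leading order the Bayesian entropy of a fully connected network of sign units with Gaussian weights, fixed depth and widths of order $K$. The patterns are binary or Gaussian, and the number $\alpha$ of examples per weight diverges at most polynomially in $K$. A weight feeding the $j$-th hidden layer from the top counts as $2^j$ parameters up to $\alpha=K^{1/2^j}$, and as one parameter beyond. The entropy of the internal representations remains of order $\ln K$ throughout. For Gaussian patterns, with $K\to\infty$ before $\alpha\to\infty$, we also obtain the leading constant in the total number of Gibbs and Bayes mistakes. For the tree committee machine with Gaussian patterns, the entropy cross-over occurs at $\alpha\asymp\sqrt K$, rather than at the predicted $\alpha\asymp K$.

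## I. Introduction

The internal representation approach of Monasson and Zecchina [1,2] describes the learning of a rule by two entropies. The Bayesian entropy $S_G$ is the information per weight that $P=\alpha N$ examples carry about a teacher with $N$ weights. The entropy $\mathcal M_D$ is the uncertainty that remains about the teacher's hidden states on these examples. We compute both, without replicas, for large threshold networks of any fixed depth.

For a fixed regular classifier, Amari's law [3] says that a new example brings $N/P$ nats, so that $S_G\simeq\ln\alpha$. The Gibbs error of a large perceptron is $\Gamma/\alpha$ [4], where
$$
\frac1\Gamma=-\sqrt\pi\int_{-\infty}^{\infty}H(u)\ln H(u)\,du,\qquad \Gamma\simeq0.62,
$$
and $H$ is the standard Gaussian tail. For a committee machine with $K\gg1$ units, replica calculations give instead $2\ln\alpha$ and $2\Gamma/\alpha$ [5,1]. Refs. [1,2] predict that the factor two disappears at $\alpha\sim K$, when only one internal representation is left. Sollich, in a study of query learning, argued for a change at errors of order $K^{-1/2}$ [6]. The general question is what replaces the number of parameters in a large multilayer network, and at which loads.

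Consider $L$ fully connected hidden layers with Gaussian weights and widths of order $K$, on binary or Gaussian patterns. Let $N_\ell$ be the number of weights feeding layer $\ell$, and put $d_\ell=2^{L+1-\ell}$. For fixed $L$, and $\alpha\to\infty$ at most polynomially in $K$, we prove that
$$
NS_G=(1+o(1))\sum_{\ell=1}^L N_\ell\Big[\ln\alpha+(d_\ell-1)\ln\min\big(\alpha,K^{1/d_\ell}\big)\Big].\tag{1}
$$
The coefficient of $\ln\alpha$ starts at
$$
D=\sum_{\ell=1}^L d_\ell N_\ell ,
$$
which is $(2^{L+1}-2)N/L$ for equal widths. It descends to $N$ through $L$ cross-overs, at $\alpha=K^{1/2^L},\dots,K^{1/4},K^{1/2}$. At none of them does $\mathcal M_D$ vanish. For Gaussian patterns, with $K\to\infty$ first, we deduce that the Gibbs learner makes asymptotically $\Gamma D\ln\alpha$ mistakes in total. These are results on cumulative quantities. They fix the learning curve on logarithmic average, not at each individual load.

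Earlier rigorous theories treat committee machines of fixed width [7], and deep networks with $P$ of order $K$, which behave as linear models [8,9]. For $P$ of order $K^2$ there is the replica theory of Barbier et al. [10]. With three or more hidden layers, it assumes an activation with no linear Hermite component, which excludes the sign. Counting dichotomies [11] gives only $S_G\le\ln(\alpha K)+O(1)$. The general relations between Bayesian entropy, mistakes and metric entropy are due to Haussler, Kearns, Schapire and Opper [12,13].

The upper bound in (1) comes from a known instability [14,15]: each layer takes the square root of the fraction of flipped units. The main work is the converse. Errors in different units and layers must not compensate one another, even at precisions where a pattern flips too few units for a Gaussian description. We give the learner a noisy copy of the teacher and show that the examples already contain the information needed to improve it. Repeating this at every scale shows that the copy carried almost no new information. No efficient learning algorithm is claimed.

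Sec. II introduces the model and the method, and Sec. III analyses the response to perturbations. Secs. IV and V compute $S_G$ and $\mathcal M_D$. Sec. VI treats the mistakes, and Sec. VII returns to the tree machine of Ref. [1].

## II. The Noisy Teacher Approach

The widths $n_0,\dots,n_L$ lie in $[K/\gamma,\gamma K]$, with $L\ge1$, and $n_{L+1}=1$. The matrices $J^\ell$, of size $n_\ell\times n_{\ell-1}$, have independent standard Gaussian entries. A pattern $\xi$ is either uniform on $\{\pm1\}^{n_0}$ or standard Gaussian. The teacher computes
$$
x^0=\xi/|\xi|,\qquad h^\ell=J^\ell x^{\ell-1},\qquad \tau^\ell=\operatorname{sign}h^\ell,\qquad x^\ell=\tau^\ell/\sqr{}{n_\ell}^{\,},
$$
where the last normalization is by $\sqrt{n_\ell}$, so that every $x^\ell$ is a unit vector. Its output is $f(\xi)=\tau^{L+1}$. Put $N_\ell=n_{\ell-1}n_\ell$ and $N=\sum_{\ell\le L}N_\ell$.

The training set $\mathcal D=(X,\sigma)$ consists of $P=\lfloor\alpha N\rfloor$ independent patterns and their outputs. Its internal representation $\mathcal T$ is the list of all hidden states on these patterns. Writing $\mathsf H$ for Shannon entropy in nats, the quantities of Ref. [1] are
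$$
S_G=\frac1N\mathsf H(\sigma\mid X)=\frac1N I(J;\mathcal D),\qquad
\mathcal M_D=\frac1N\mathsf H(\mathcal T\mid X,\sigma).
$$
Thus $NS_G$ is also the expected total logarithmic loss of the Bayes predictor. We write $h_2$ for binary entropy and $\phi$ for the Gaussian density.

In Secs. II–V, limits are taken along any sequence with
$$
\alpha\to\infty,\qquad \alpha\le K^{C_0},\qquad L,\gamma,C_0\text{ fixed}.\tag{2}
$$
The constants $c,C$ may depend on fixed parameters, but not on $K$ or $\alpha$.

A *noisy copy* $U$ of the teacher, with angles $\delta_\ell\in(0,1]$, is defined by
$$
J^\ell=\cos\delta_\ell\,U^\ell+\sin\delta_\ell\,G^\ell,\qquad 1\le\ell\le L+1,
$$
where all the $U^\ell,G^\ell$ are independent and standard Gaussian. Put $\Delta=I(J;U\mid\mathcal D)$. Since $U$ and $\mathcal D$ are independent given $J$,
$$
NS_G\ge I(U;\mathcal D)=I(J;U)-\Delta,\qquad I(J;U)=\sum_{\ell\le L+1}N_\ell\ln\frac1{\sin\delta_\ell}.\tag{3}
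$$

Reducing the angle of layer $\ell$ from $\delta$ to $\delta'$ is equivalent to observing $Y=\sqrt\lambda\,G^\ell+Z$. Here $Z$ is independent standard Gaussian noise and $1+\lambda=\sin^2\delta/\sin^2\delta'$. The resulting change of $\Delta$ satisfies
$$
0\le\Delta'-\Delta=I(J;Y\mid U,\mathcal D)\le N_\ell\ln(\delta/\delta').\tag{4}
$$

An estimator of $G^\ell$ improves this bound. Let $\mathcal G$ contain $U$ and be independent of $Z$ given $(J,U)$. Suppose that $\mathcal G$ determines a subspace $V\subset\mathbb R^{N_\ell}$, independent of $G^\ell$, and a vector $\hat G\in V$. With $\Pi_V$ the projection on $V$,
$$
I(J;Y\mid\mathcal G)\le\frac\lambda2\,\mathbb E|\hat G-\Pi_VG^\ell|^2+\frac12\,\mathbb E[\operatorname{codim}V]\,\ln(1+\lambda).\tag{5}
$$
Indeed, the right side is the mean relative entropy of $\mathcal N(\sqrt\lambda G^\ell,I)$ from the Gaussian with mean $\sqrt\lambda\hat G$, variance $1$ on $V$ and variance $1+\lambda$ on $V^\perp$.

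Our estimators rest on the following Hermite calculation.

**Lemma 1.** *Let $x$ be a random unit vector in $\mathbb R^n$ with symmetric law. Put $\Sigma=n\mathbb E\,xx^T$, and let $\rho$ be the overlap of two independent copies of $x$. Let $W$ be an independent standard Gaussian $k\times n$ matrix. Let $\Psi(z)$ be a square-integrable function of a standard Gaussian $z\in\mathbb R^k$, with Hermite components $\Psi_r$, and put $v=\mathbb E[z\Psi(z)]$. Then*
$$
\operatorname{Var}_W\mathbb E_x\Psi(Wx)=\sum_{r\ge2}\mathbb E\rho^r\,\|\Psi_r\|_2^2,\tag{6}
$$
$$
n\,\mathbb E_x[x\Psi(Wx)]=\Sigma W^Tv+R,\qquad \mathbb E_W|R|^2=n^2\sum_{r\ge3}\mathbb E\rho^{r+1}\|\Psi_r\|_2^2.\tag{7}
$$
*Moreover, for $0<\nu<1$,*
$$
\mathbb E_W|R|^2\le n^2\nu^{-3}\,\mathbb E\rho^4\,\|\Psi\|_{1+\nu}^2+n^2\,\mathbb P(|\rho|>\nu)\,\|\Psi\|_2^2.\tag{8}
$$

*Proof.* Mehler's formula gives $\mathbb E_W\Psi_r(Wx)\Psi_s(Wx')=\mathbf 1_{r=s}\,\rho^r\|\Psi_r\|_2^2$. The odd moments of $\rho$ vanish, and $\Psi_1(z)=v\cdot z$. This proves (6) and (7).

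For $|\rho|\le\nu$ and $r\ge3$ we have $|\rho|^{r+1}\le\rho^4\nu^{r-3}$. Nelson's inequality [16], $\sum_r\nu^r\|\Psi_r\|_2^2\le\|\Psi\|_{1+\nu}^2$, then gives (8). ∎

Each $x^\ell(\xi)$ is odd in $\xi$, so its law at fixed weights is symmetric.

**Lemma 2.** *Let $x=x^\ell(\xi)$, with $0\le\ell\le L$. After averaging over the weights, $\mathbb E|\rho|^p\le C_pK^{-p/2}$ for every $p\ge1$. The expected number of eigenvalues of $\Sigma$ below $1/4$ is at most $C$.*

*Proof.* The case $\ell=0$ is standard, with $\Sigma=I$. Given $\rho_{\ell-1}$, the overlap $\rho_\ell$ is an average of $n_\ell$ independent signs with mean $\frac2\pi\arcsin\rho_{\ell-1}$. Hence $\|\rho_\ell\|_p\le\|\rho_{\ell-1}\|_p+C_pK^{-1/2}$.

Next write
$$
\Sigma=\tfrac2\pi\,\mathbb E_\xi h^\ell(h^\ell)^T+(1-\tfrac2\pi)I+E.
$$
An off-diagonal entry of $E$ is the pattern average of $\operatorname{sign}z_1\operatorname{sign}z_2-\frac2\pi z_1z_2$, whose Hermite expansion starts at degree four. By (6), its mean square is $O(K^{-2})$. A diagonal entry comes from $\frac2\pi(1-z^2)$ and has mean square $O(K^{-1})$. Thus $\mathbb E\|E\|_F^2\le C$. Since $1-2/\pi>1/4$, the claim follows. ∎

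## III. Stability Analysis

Let $F_\ell$ be the Boolean function of $\tau^\ell$ computed by the layers above $\ell$. Thus $F_{L+1}$ is the identity. Put
$$
\omega_\ell(\delta)=\min\big(\delta^{1/d_\ell},\,K^{1-1/d_\ell}\delta\big),\qquad d_{L+1}=1.
$$
The two branches meet at $\delta=1/K$, where about one unit flips. This is the origin of the cross-overs.

**Lemma 3.** *Flipping each input of $F_\ell$ independently with probability $\delta$ changes its value with probability at most $C\omega_\ell(\delta)$. Replacing $J^m$ by $U^m$ for $m$ in a set $A$ changes the output with probability at most $C\sum_{m\in A}\omega_m(\delta_m)$. Both probabilities include the average over the weights.*

*Proof.* Two sign vectors that differ in a fraction $p$ of their coordinates form an angle $2\arcsin\sqrt p\le\pi\sqrt p$. Each unit of the next layer therefore flips with probability at most $\sqrt p$. By Jensen's inequality, $k$ flips in layer $\ell$ change the output with probability at most $(k/n_\ell)^{1/d_\ell}$.

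Average over the binomial variable $k$, using either Jensen's inequality or $k^{1/d_\ell}\le k$. This gives the first claim. For the second, replace one layer at a time. Its units then flip independently with probability $\delta_m/\pi$. ∎

We need a converse for almost every individual unit. We use Fourier analysis on the uniform cube [17]. Write $F=A_i+\tau_i\partial_iF$, where $A_i$ and $\partial_iF$ do not depend on $\tau_i$. Let $T_\varrho$ multiply the Fourier coefficient $\hat F(S)$ by $\varrho^{|S|}$. The noisy influence of unit $i$ is
$$
\operatorname{Inf}_i^\delta(F)=\langle\partial_iF,T_{1-\delta}\partial_iF\rangle=\sum_{S\ni i}(1-\delta)^{|S|-1}\hat F(S)^2.
$$
Since $k\delta(1-\delta)^{k-1}\le1-(1-\delta)^k$, every real function $F$ satisfies
$$
\delta\sum_i\operatorname{Inf}_i^\delta(F)\le\langle F,(1-T_{1-\delta})F\rangle\le\|F\|_2^2.\tag{9}
$$

Write $Z\succeq t$ if $\mathbb P(Z\le\eta t)\to0$ for every positive sequence $\eta\to0$. We shall use a simple averaging rule. If a randomly chosen member of a nonnegative family is $\succeq t$, so is the average of the family. Indeed, an average below $\eta t$ forces half the members below $2\eta t$.

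**Lemma 4.** *Let $1\le\ell\le L$, let $\delta\to0$, and put $t_\ell(\delta)=\omega_\ell(\delta)/(K\delta)$. For each unit $i$,*
$$
\mathbb E\operatorname{Inf}_i^\delta(F_\ell)\le Ct_\ell(\delta),\qquad \operatorname{Inf}_i^\delta(F_\ell)\succeq t_\ell(\delta).
$$

*Proof.* The first bound follows from (9), Lemma 3 and symmetry between units.

For the second we may assume $K\delta\to\infty$. Replacing $\delta$ by $\max(\delta,M/K)$ decreases the influence and changes $t_\ell$ by at most a factor $M$. Given $\eta$, it suffices to take $M=\min(\eta^{-1/2},\sqrt K)$. We now argue downwards in $\ell$, writing $n=n_\ell$, $d=d_\ell$ and $W=J^{\ell+1}$.

Let $B$ contain $i$, and each other index independently with probability $\delta$. Then
$$
\operatorname{Inf}_i^\delta(F_\ell)=\mathbb E_BZ_B,\qquad
Z_B=\sum_{S\cap B=\{i\}}\hat F_\ell(S)^2=\mathbb E_{\tau_{B^c}}\big(\mathbb E_{\tau_B}\tau_iF_\ell\big)^2.
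$$
With probability tending to one, $m=|B|$ lies in $[n\delta/2,2n\delta]$. By the averaging rule, it suffices to prove $mZ_B\succeq\delta^{1/d}$ for any such $B$.

Put $u=W_{B^c}\tau_{B^c}/\sqrt{n-m}$ and $y=W_B\tau_B/\sqrt m$. Then $F_\ell=\Phi(u,y)$, where
$$
\Phi(u,y)=F_{\ell+1}\Big(\operatorname{sign}\big(\sqrt{1-m/n}\,u+\sqrt{m/n}\,y\big)\Big).
$$
For standard Gaussian $u$ and $y$, resampling $y$ leaves the signs with correlation $1-p$, where $p\asymp\sqrt\delta$. Lemma 3 gives $\mathbb E\operatorname{Var}_y\Phi\le C\delta^{1/d}$.

Put $v(u)=\mathbb E_y[y\Phi(u,y)]$, with $y$ Gaussian. At fixed $u$, apply (7) with $x=\tau_B/\sqrt m$. If $W_i$ is column $i$ of $W$, symmetry within $B$ gives
$$
\sqrt m\,\mathbb E_{\tau_B}\tau_iF_\ell=W_i\cdot v(u)+R_i,\qquad \mathbb ER_i^2\le C\delta^{1/d}/m.
$$
The remainder is negligible because $m\to\infty$. It remains to prove that $W_i^TQW_i\succeq\delta^{1/d}$, where $Q=\mathbb E_{\tau_{B^c}}v(u)v(u)^T$.

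The matrix $Q$ is independent of $W_i$, so
$$
\mathbb E\big[e^{-sW_i^TQW_i}\mid Q\big]\le(1+2s\operatorname{tr}Q)^{-1/2}.
$$
Hence $\mathbb P(W_i^TQW_i<\eta\operatorname{tr}Q)\le C\sqrt\eta$, and we only need $\operatorname{tr}Q\succeq\delta^{1/d}$.

The coordinates of $v$ factorize:
$$
v_b(u)=2\phi\big(u_b\sqrt{(n-m)/m}\big)\;\mathbb E_y\,\partial_bF_{\ell+1}.
$$
For Gaussian $u$ the two factors are independent. Their mean squares are of order $p$ and equal to $\operatorname{Inf}_b^p(F_{\ell+1})$, respectively. Therefore
$$
\chi:=\mathbb E[\operatorname{tr}Q\mid F_{\ell+1}]\ge c\,p\sum_b\operatorname{Inf}_b^p(F_{\ell+1})\succeq p^{2/d}\asymp\delta^{1/d}.
$$
For $\ell=L$ this holds because the sum equals one. For $\ell<L$ it follows from the induction hypothesis and the averaging rule.

Finally, $|v|^2\le1$ by Bessel's inequality. Equation (6), applied to $|v|^2$, bounds the conditional variance of $\operatorname{tr}Q$ by $\chi/(n-m)$. Since $K\delta^{1/d}\to\infty$, we have $\operatorname{tr}Q\ge\chi/2$ with probability tending to one. ∎

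## IV. Analysis of $S_G$ in the $K\gg1$ Limit

We parametrize the angles by fixed exponents $\beta_\ell\ge0$, through $\omega_\ell(\delta_\ell)=\alpha^{-\beta_\ell}$. Equivalently,
$$
\ln(1/\delta_\ell)=\min\big(d_\ell\beta_\ell\ln\alpha,\ \beta_\ell\ln\alpha+(1-1/d_\ell)\ln K\big).\tag{10}
$$
We always take $\beta_{L+1}=2$. The output row then contributes only $O(K\ln\alpha)$ to $I(J;U)$. The next lemma shows when the copy of a layer can be improved at negligible cost.

**Lemma 5.** *Let $\ell\le L$ and $0<a\le1/(2C_0)$. Suppose that*
$$
a\le\beta_\ell\le1-a,\qquad \beta_m\ge\beta_\ell+a\ \ (m<\ell),\qquad \beta_m>\beta_\ell\ \ (m>\ell).
$$
*Then raising $\beta_\ell$ by $a/(8d_\ell)$ increases $\Delta$ by $o(N\ln\alpha)$.*

*Proof.* Write $\delta=\delta_\ell$, $\epsilon=\alpha^{-\beta_\ell}$, $t=\epsilon/(K\delta)$, $n=n_{\ell-1}$ and $G=G^\ell$. From the definition of $\omega_\ell$,
$$
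\delta\ge\alpha^{-d_\ell},\qquad \epsilon/\delta\ge\min(1/\epsilon,\sqrt K)\ge\alpha^a.\tag{11}
$$

*Step 1: the test functions.* Let $x(\xi)$ be the representation at layer $\ell-1$ computed by the copy $U$, and put $\Sigma=n\mathbb E_\xi xx^T$. Define
$$
u=U^\ell x,\qquad g=Gx,\qquad \tilde\tau=\operatorname{sign}u,\qquad \tau=\operatorname{sign}(\cos\delta\,u+\sin\delta\,g).
$$
Let $F=F_\ell$, and let $\tilde F$ be the corresponding function of the copy. Put $f^\circ(\xi)=F(\tau)$. Lemma 3 and the hypotheses give
$$
\mathbb P(f\ne f^\circ)\le C\alpha^{-a}\epsilon,\qquad \mathbb E\|F-\tilde F\|_2^2=o(\epsilon).\tag{12}
$$

The signs $\tau_i$ and $\tilde\tau_i$ have correlation $\varrho=1-2\delta/\pi$. Set
$$
b_i=T_\varrho\partial_i\tilde F,\qquad c_i=\langle T_\varrho\partial_iF,b_i\rangle.
$$
Since $1-\varrho^2\asymp\delta$, Lemma 4 gives $\mathbb E\|b_i\|_2^2\le Ct$ and $\|b_i\|_2^2\succeq t$. By (9), (12) and symmetry, $\mathbb E\|T_\varrho\partial_i(F-\tilde F)\|_2^2=o(t)$. The Cauchy–Schwarz inequality now yields
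$$
c_i\succeq t.\tag{13}
$$

Let the window $w(s)$ equal $1$ for $|s|\le\delta$, a negative constant for $\delta<|s|\le2\delta$, and zero elsewhere. Choose the constant so that $w$ has zero Gaussian mean; it tends to $-1$. Define
$$
\psi(\xi)=\big(n\,x\,b_i(\tilde\tau)\,w(u_i)\big)_{i\le n_\ell}\in\mathbb R^{N_\ell}.
$$
This function is determined by $U$. Since $b_i$ does not depend on coordinate $i$,
$$
\mathbb E|\psi|^2\le CK^3t\delta=CK^2\epsilon.\tag{14}
$$

*Step 2: the signal.* Fix the layers other than $\ell$, and view
$$
\Psi^{(i)}=F(\tau)\,b_i(\tilde\tau)\,w(u_i)
$$
as a function of the Gaussian vector $(u,g)$. Zero mean and parity give
$$
\mathbb Ew(u_i)=\mathbb E\tau_iw(u_i)=\mathbb Eu_iw(u_i)=\mathbb Eg_iw(u_i)=0.
$$
Insert $F=A_i+\tau_i\partial_iF$. All other units then drop out of the first Hermite component, which is exactly $c_i(\kappa g_i+\kappa'u_i)$. Here
$$
\kappa=2\,\mathbb E[\phi(u_i\cot\delta)w(u_i)],\qquad \kappa'=\mathbb E[u_i\tau_iw(u_i)]=O(\delta^2).
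$$
We have $\kappa\asymp\delta$ because $\int_0^1\phi>\int_1^2\phi$.

Apply Lemma 1 to the matrix obtained by stacking $U^\ell$ and $G$. Block $i$ of $\mathbb E_\xi[f^\circ\psi]$ equals
$$
c_i\,\Sigma\,(\kappa G_i+\kappa'U_i^\ell)+R_i.\tag{15}
$$
By independence of the coordinates, $\|\Psi^{(i)}\|_{1+\nu}^2\le C\delta^{2-2\nu}\|b_i\|_2^2$. Take $\nu=a/(4d_\ell)$ in (8). By Lemma 2, the last term of (8) is on average smaller than every power of $1/K$. Using (2) and (11),
$$
\sum_i\mathbb E|R_i|^2\le CKt\,\delta^{2-2\nu}=C\epsilon^2\,\frac\delta\epsilon\,\delta^{-2\nu}\le C\alpha^{-a/2}\epsilon^2.
$$

*Step 3: the other errors.* The examples provide the vector $O=P^{-1}\sum_\mu\sigma^\mu\psi(\xi^\mu)$. By (14),
$$
\mathbb E\big|O-\mathbb E_\xi[f\psi]\big|^2\le C\epsilon/\alpha\le C\alpha^{-a}\epsilon^2.
$$

To replace $f$ by $f^\circ$, let $\Pi$ project on the eigenvectors of $\mathbb E_\xi\psi\psi^T$ with eigenvalue at most $\alpha^{a/2}\epsilon$. By (14), its expected codimension is at most $CK^2\alpha^{-a/2}=o(N)$. By (12),
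$$
\mathbb E\big|\Pi\,\mathbb E_\xi[(f-f^\circ)\psi]\big|^2\le\alpha^{a/2}\epsilon\,\mathbb E(f-f^\circ)^2\le C\alpha^{-a/2}\epsilon^2.
$$

The numbers $c_i\in[-1,1]$ are unknown. We reveal their roundings $\hat c_i$ to multiples of $\alpha^{-a}t$. Since $t\ge1/K$, this costs $\mathsf H(\hat c)=O(K\ln K)$. Lemma 2 gives $\mathbb E\|\Sigma\|_F^2=n^2\mathbb E\rho^2\le CK$. Rounding therefore changes the blocks (15) by a total mean square of at most $C\alpha^{-2a}\epsilon^2$.

*Step 4: inversion.* Let $\Lambda$ be block diagonal with blocks $\kappa\hat c_i\Sigma$. Subtract the known terms $\kappa'\hat c_i\Sigma U_i^\ell$ from $O$ and apply $\Pi$. The result is $\Pi\Lambda G$, up to an error of mean square at most $C\alpha^{-a/2}\epsilon^2$.

Let $V$ be spanned by the right singular vectors of $\Pi\Lambda$ with singular value at least $\alpha^{-a/8}\epsilon/K$. Since $\kappa t\asymp\epsilon/K$, equation (13) and Lemma 2 show that $\Lambda$ has on average $o(N)$ singular values below this level. Multiplication by $\Pi$ adds at most its codimension. Hence $\mathbb E\operatorname{codim}V=o(N)$.

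Inverting $\Pi\Lambda$ on $V$ gives an estimator with
$$
\mathbb E|\hat G-\Pi_VG|^2\le C\alpha^{-a/4}K^2.
$$
The subspace $V$ depends only on $U$ and on the teacher's layers above $\ell$, so it is independent of $G$.

By (10), the proposed change divides $\delta$ by at most $\alpha^{a/8}$. Thus $1+\lambda\le\alpha^{a/4}$. Using (4) and (5) with $\mathcal G=(U,\mathcal D,\hat c)$,
$$
\Delta'-\Delta\le\mathsf H(\hat c)+CK^2+o(N)\ln\alpha=o(N\ln\alpha).\qquad∎
$$

We now iterate the lemma. Along the sequence (2), put
$$
\bar\Delta(\beta_1,\dots,\beta_L)=\limsup\frac{\Delta}{N\ln\alpha}.
$$
By (3), (4) and (10), this function is nondecreasing, Lipschitz, and zero at the origin. By continuity, the step of Lemma 5 leaves $\bar\Delta$ unchanged even if we only assume $\beta_m\ge\beta_\ell$ for $m>\ell$.

Fix a small $a$ and start with all exponents equal to some $\beta\in[a,1-a]$. Put $a_1=a$ and $a_{\ell+1}=a_\ell/(8d_\ell)$. For $\ell=1,\dots,L$ in turn, raise $\beta_\ell$ by $a_{\ell+1}$. At step $\ell$ the lower layers are ahead by at least $a_\ell$, so the lemma applies with $a_\ell$. Monotonicity gives
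$$
\bar\Delta(\beta+a_{L+1},\dots,\beta+a_{L+1})=\bar\Delta(\beta,\dots,\beta).
$$
Thus $\bar\Delta$ is constant on the diagonal between $a$ and $1-a$. Letting $a\to0$ gives $\bar\Delta(1,\dots,1)=0$. Equations (3) and (10) then prove the lower bound in (1).

For the upper bound, take $\beta_\ell=1+\eta$ for all $\ell\le L$, with $0<\eta<1$. Predicting each label with the copy and using Lemma 3,
$$
NS_G\le I(J;U)+P\,h_2(C\alpha^{-1-\eta})=I(J;U)+o(N).
$$
Letting $\eta\to0$ completes the proof of the following result.

**Theorem 1.** *For the networks of Sec. II, with binary or Gaussian patterns, in the regime (2),*
$$
NS_G=(1+o(1))\sum_{\ell=1}^LN_\ell\Big[\ln\alpha+(d_\ell-1)\ln\min\big(\alpha,K^{1/d_\ell}\big)\Big].
$$

## V. Analysis of $\mathcal M_D$ in the $K\gg1$ Limit

Given the patterns and the lower representations, the units of a layer are independent perceptrons with known inputs. Consider one of them, with $n$ weights. Cover's bound of $(eP/n)^n$ dichotomies [11] shows that its $P$ states have entropy at most $n(\ln(\alpha K)+O(1))$.

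For the converse we condition on the lower weights and repeat Steps 2–4 for this single perceptron. Now $b_i=c_i=1$ and $f=f^\circ$, so neither $\Pi$ nor rounding is needed. Fix $0<a<1/2$ and suppose that
$$
K^{1+a}/P\le\delta\le K^{-a}.
$$
The empirical statistic equals $\Sigma(\kappa G+\kappa'U)$, up to an error of mean square at most $C(\delta^{2-2\nu}+K^2\delta/P)$. Choose a fixed $\nu$ so small that $\delta^{-2\nu}\le\sqrt K$ throughout this range.

Let $V$ be spanned by the eigenvectors of $\Sigma$ with eigenvalue at least $1/4$. Inversion on $V$ gives
$$
\mathbb E|\hat G-\Pi_VG|^2\le CK^{1-a},\qquad \mathbb E\operatorname{codim}V\le C.
$$
By (5), dividing $\delta$ by $K^{a/2}$ increases $\Delta$ by $O(K)$.

At $\delta=K^{-a}$ we have $\Delta\le an\ln K+O(K)$. A bounded number of steps brings $\delta$ below $K^{1+a}/P$. By (3), the entropy of the unit is then at least
$$
n\big(\ln(\alpha K)-2a\ln K\big)-O(K).
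$$
Letting $a\to0$ and summing over units and layers,
$$
\mathsf H(\mathcal T\mid X)=(1+o(1))N\ln(\alpha K).
$$

Finally,
$$
N\mathcal M_D=\mathsf H(\mathcal T\mid X)+\mathsf H(\sigma\mid\mathcal T,X)-NS_G.
$$
The middle term is $O(K\ln K)$ by Cover's bound. Inserting Theorem 1, with a total error $o(N\ln K)$, we obtain the second entropy.

**Theorem 2.** *Under the assumptions of Theorem 1,*
$$
N\mathcal M_D=(1+o(1))\sum_{\ell=1}^LN_\ell\Big[\ln K-(d_\ell-1)\ln\min\big(\alpha,K^{1/d_\ell}\big)\Big].
$$

At its cross-over, the term of layer $\ell$ stops decreasing, at the value $(N_\ell/d_\ell)\ln K$. The posterior therefore never condenses on one internal representation in this regime.

## VI. Analysis of the Generalization Error

In this section the patterns are Gaussian, and $K\to\infty$ at fixed $\alpha$. Let $\mathcal D_\mu$ be the first $\mu$ examples, and put $p_\mu(\xi)=\mathbb P(f(\xi)=1\mid\mathcal D_\mu)$. The entropy and the expected numbers of Gibbs and Bayes mistakes are
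$$
NS_G=\sum_{\mu<P}\mathbb E\,h_2(p_\mu),\qquad
\mathcal E_G=\sum_{\mu<P}\mathbb E\,2p_\mu(1-p_\mu),\qquad
\mathcal E_B=\sum_{\mu<P}\mathbb E\min(p_\mu,1-p_\mu).
$$
To compare them we need the distribution of $p_\mu(\xi)$.

**Lemma 6.** *Take a fixed number of arbitrarily coupled networks, each with the prior law, and an independent Gaussian pattern. In probability over the weights, their output fields are asymptotically centred and jointly Gaussian, with variances tending to one.*

*Proof.* The variances follow from (6) with $\Psi=z^2$.

Use the input $\xi/\sqrt{n_0}$, and replace each hidden sign by $\tanh(\cdot/s)$. The mean square change of a field equals the mean square change of the activities below it. By induction, the change of the output field tends to zero in mean square as $s\to0$, uniformly for large $K$. It therefore suffices to treat fixed $s$.

For a smooth function $\Phi$ of a standard Gaussian vector, Chatterjee's inequality [18] bounds its total variation distance from the Gaussian with the same mean and variance by
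$$
2\sqrt5\,(\mathbb E|\nabla\Phi|^4)^{1/4}\,(\mathbb E\|\nabla^2\Phi\|_{\rm op}^4)^{1/4}/\operatorname{Var}\Phi.
$$
We apply it to linear combinations of the output fields. Combinations whose variance tends to zero need no argument.

For one network, the gradient and the Jacobians of all layers are bounded by products of the norms $\|J^\ell\|_{\rm op}/\sqrt{n_{\ell-1}}$, up to constants depending on $s$. These norms have bounded moments. By the chain rule, the Hessian norm is bounded by such products times $\max_\ell\|q^\ell\|_\infty$, where $q^\ell$ is the gradient of the output field with respect to $\tau^\ell$.

Now $q^\ell=(J^{\ell+1})^Tv/\sqrt{n_\ell}$, where $|v|$ is bounded in probability and $v$ depends on $J^{\ell+1}$ only through $J^{\ell+1}\tau^\ell$. The component of $q^\ell$ along $\tau^\ell$ has entries at most $|q^\ell|/|\tau^\ell|$, which tends to zero in probability. The orthogonal component is conditionally Gaussian, with entry variances at most $|v|^2/n_\ell$. Hence the Hessian norm tends to zero in probability, and so in $L^4$.

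These estimates concern each network separately, so they hold under any coupling. ∎

Overlap concentration follows from a standard telescoping argument [19]. Put $C_\mu=\operatorname{Cov}(f(\xi),f(\xi')\mid\mathcal D_\mu)$, for independent patterns $\xi,\xi'$. Pinsker's inequality gives
$$
\mathbb EC_\mu^2\le2\big(\mathbb Eh_2(p_\mu)-\mathbb Eh_2(p_{\mu+1})\big).
$$
Thus $\mathbb EC_\mu^2\to0$ when $\mu$ is uniform in $\{0,\dots,P-1\}$.

For two posterior samples, the overlap $\mathbb E_\xi f_1f_2$ has conditional variance at most $3\mathbb E_{\xi,\xi'}|C_\mu|$. It therefore concentrates at $\mathbb E_\xi(2p_\mu-1)^2$. By Lemma 6, the output fields of $r$ posterior samples are asymptotically Gaussian with common correlation
$$
Q_\mu=\sin\big(\tfrac\pi2\,\mathbb E_\xi(2p_\mu-1)^2\big).
$$
The probability that all $r$ fields are positive is $\mathbb E_\xi p_\mu^r$. Polynomial approximation now gives, for every continuous $\varphi$ and in probability,
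$$
\mathbb E_\xi\varphi(p_\mu)-\int\varphi\Big(H\big(z\sqrt{Q_\mu/(1-Q_\mu)}\big)\Big)\phi(z)\,dz\longrightarrow0.\tag{16}
$$

For our three loss functions, the integral is asymptotic to $\sqrt{(1-Q)/2\pi}\int\varphi(H(u))\,du$ as $Q\to1$. We have
$$
\int h_2(H)=\frac2{\Gamma\sqrt\pi},\qquad \int2H(1-H)=\frac2{\sqrt\pi},\qquad \int\min(H,1-H)=\sqrt{\frac2\pi}.
$$
The ratios of the Gibbs and Bayes losses to the entropy thus tend to $\Gamma$ and $\Gamma/\sqrt2$.

It remains to control the training sets for which $Q_\mu$ is not close to one. Put $Z_\mu=\mathbb E_\xi h_2(p_\mu)$ and fix $\eta>0$. Take a copy $U$ with small constant angles, and let $\varepsilon$ be the fraction of patterns on which it disagrees with the teacher.

The variable $\varepsilon$ concentrates at its mean. To see this, take two independent patterns. The overlaps between representations of different patterns, in either network, tend to zero as in Lemma 2. The overlap between the two representations of the same pattern tends to a constant, by the law of large numbers. The four output fields are Gaussian given the hidden layers, so the two disagreement events are asymptotically independent.

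Let $Z_\mu^U$ be the analogue of $Z_\mu$ when $U$ is also known, averaged over $U$ given $\mathcal D_\mu$. Concavity and the chain rule give
$$
Z_\mu^U\le\min\big(Z_\mu,\ h_2(\mathbb E[\varepsilon\mid\mathcal D_\mu])\big),\qquad
\sum_{\mu<P}\mathbb E(Z_\mu-Z_\mu^U)\le I(J;U).
$$
By Lemma 3, the angles can be chosen so that $\mathbb P(Z_\mu^U>\eta)\to0$, uniformly in $\mu$. On the event $Z_\mu>2\eta\ge2Z_\mu^U$ we have $Z_\mu\le2(Z_\mu-Z_\mu^U)$. Consequently
$$
\sum_{\mu<P}\mathbb E\big[Z_\mu\mathbf 1_{Z_\mu>2\eta}\big]\le C_\eta N+o(N),
$$
where $C_\eta$ does not depend on $\alpha$.

Both mistake losses are at most $h_2$. On the event $Z_\mu\le2\eta$, equation (16) forces $Q_\mu$ close to one. Hence
$$
|\mathcal E_G-\Gamma NS_G|\le\eta'NS_G+C_\eta N+o(N),
$$
where $\eta'\to0$ with $\eta$. The same bound holds for $\mathcal E_B$, with $\Gamma/\sqrt2$ in place of $\Gamma$.

Theorem 1 holds along arbitrarily slowly diverging loads. It therefore gives $NS_G\sim D\ln\alpha$ when $K\to\infty$ first. Letting $\eta\to0$ last proves the following.

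**Theorem 3.** *For the networks of Sec. II with Gaussian patterns, and $D=\sum_{\ell\le L}2^{L+1-\ell}N_\ell$,*
$$
\lim_{\alpha\to\infty}\limsup_{K\to\infty}\left(\Big|\frac{\mathcal E_G}{D\ln\alpha}-\Gamma\Big|+\Big|\frac{\mathcal E_B}{D\ln\alpha}-\frac\Gamma{\sqrt2}\Big|\right)=0.
$$

## VII. Analysis of the Tree Committee Machine

The machine of Ref. [1] is the majority of an odd number $K$ of perceptrons, each with its own $M=N/K\ge2$ inputs. We take Gaussian weights and patterns, and $\alpha\ge1$. Independence of the branches allows an error bound uniform in $K$ and $\alpha$; all constants in this section are absolute. Put
$$
\omega(\theta)=\min(\sqrt\theta,\sqrt K\,\theta),\qquad \theta_*=\frac1{\alpha\min(\alpha,\sqrt K)},
$$
so that $\omega(\theta_*)=1/\alpha$.

For the upper bound, take a copy $U$ with angle $\theta=\theta_*$. Given $\xi$ and $U$, the hidden states are independent. Each has mean entropy $\int h_2(H(u\cot\theta))\phi(u)\,du\le C\theta$, and is pivotal with probability at most $C/\sqrt K$. Therefore
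$$
\mathsf H(f\mid\xi,U)\le\sum_i\mathsf H(f\mid\tau_{-i},\xi,U)\le C\sqrt K\,\theta.
$$

Alternatively, condition only on the vote total $s$ of the copy. Each value has probability at most $C/\sqrt K$. The teacher's total then has mean $(1-2\theta/\pi)s$ and variance at most $CK\theta$. Chebyshev's inequality gives
$$
\mathsf H(f\mid\xi,U)\le\frac C{\sqrt K}\int_0^\infty h_2\Big(\min\big(\tfrac12,CK\theta/s^2\big)\Big)\,ds\le C\sqrt\theta.
$$
Together, these bounds show that
$$
NS_G\le I(J;U)+CP\,\omega(\theta_*)\le N\big(\ln(1/\theta_*)+C\big).
$$

For the lower bound, consider two machines whose branches form angles $\theta_i$ with mean $\bar\theta$. If $k\ge1$ units differ, the outputs differ exactly when the vote total of these units exceeds that of the others in absolute value. This has probability at least $c\sqrt{k/K}$.

Here $k$ is a sum of independent indicators with mean $K\bar\theta/\pi$. Hölder's inequality gives $\mathbb E\sqrt k\ge\mathbb Ek/\sqrt{1+\mathbb Ek}$. The two machines therefore disagree with probability at least $c\,\omega(\bar\theta)$.

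For independent machines, $\mathbb P(\theta_i\le s)\le(Cs)^{M-1}$. Hence $\mathbb Ee^{-(M-1)\theta_i/\theta}\le(C\theta)^{M-1}$, and so $\mathbb P(\bar\theta\le\theta)\le(C\theta)^{N-K}$. Jensen's inequality gives
$$
NS_G\ge-\ln\mathbb E\,e^{-cP\omega(\bar\theta)}.
$$
Split the expectation at the points $4^r\theta_*$, where $\omega\ge2^r/\alpha$. Then
$$
\mathbb E\,e^{-cP\omega(\bar\theta)}\le(C\theta_*)^{N-K}\Big(1+\sum_{r\ge1}4^{rN}e^{-cN2^{r-1}}\Big)\le C^N\theta_*^{\,N-K}.
$$
This matches the upper bound as $N\to\infty$.

The case $K=1$, applied to each branch at load $\alpha K$, gives $\mathsf H(\mathcal T\mid X)/N=\ln(\alpha K)+O(1)$. Subtracting $S_G$ completes the proof of our last result.

**Theorem 4.** *For the tree committee machine with Gaussian weights and patterns, every odd $K$, every $\alpha\ge1$, and all sufficiently large $N$,*
$$
S_G=\ln\alpha+\ln\min(\alpha,\sqrt K)+O(1),\qquad
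\mathcal M_D=\ln K-\ln\min(\alpha,\sqrt K)+O(1),
$$
*with absolute implied constants.*

The formulas $S_G\simeq2\ln\alpha$ and $\mathcal M_D\simeq\ln(K/\alpha)$ of Ref. [1] are thus correct up to $\alpha\asymp\sqrt K$, the scale suggested by Ref. [6]. They cannot be continued to $\alpha\asymp K$, since $\mathcal M_D$ levels off at $\frac12\ln K+O(1)$.

## VIII. Conclusion

The factor two found for large committee machines is the first term of a geometric sequence. In the random threshold networks studied here, at diverging polynomial loads, the contribution of a weight to the growth of the Bayesian entropy doubles with every layer above it. The enhancement of a layer ends when the uncertainty in its weights no longer flips one of its units on a typical pattern. Exponentially many internal representations remain at that point.

Three questions are left open: the learning curve at individual loads, its shape inside a cross-over, and whether the ratio of Gibbs mistakes to entropy remains $\Gamma$ when $\alpha$ is a power of $K$.
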